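# The SDoF Region of the Two-Receiver Wiretap Channel With Symmetric Alternating CSIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A three-antenna transmitter sends independent messages to two single-antenna receivers over independently fading links, and must hide both messages from a single-antenna eavesdropper. The channel state information at the transmitter (CSIT) for each link is either perfect ($P$) or delayed ($D$), and the state $S_1S_2S_3$ is used for a fraction $\lambda_{S_1S_2S_3}$ of the time. We determine the secure degrees of freedom (SDoF) region for every distribution on the eight states with $\lambda_{PDD}=\lambda_{DPD}$ and $\lambda_{PDP}=\lambda_{DPP}$. When $PDD$ and $DPD$ each occupy half of the time, the sum SDoF is $45/32$; the earlier bounds were $30/29$ and $17/10$. We also determine the regions of the fixed states $DDD$ and $PDD$, whose sum SDoF are $24/23$ and $5/4$. The converse applies to all codes, linear or not.

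## I. Introduction

The ability of a multi-antenna transmitter to control interference depends on when it learns the channel. Maddah-Ali and Tse [2] showed that completely outdated CSIT still increases the degrees of freedom (DoF) of the multi-input single-output (MISO) broadcast channel. Tandon *et al.* [3] let the CSIT alternate over time and found the two-user DoF region for symmetric state distributions. For more users, Rassouli *et al.* [4] gave outer bounds, and Lashgari *et al.* [5] found the three-user linear DoF regions of the fixed hybrid states.

Corresponding questions arise under the secrecy constraint of Wyner [6] and of Csiszár and Körner [7]. Yang *et al.* [8] found the SDoF of the wiretap channel and of the two-user broadcast channel with delayed CSIT. Yang and Kobayashi [9] treated the $K$-user broadcast channel, and Czap *et al.* [10] treated erasure channels with state feedback. Mukherjee *et al.* [11] solved the symmetric alternating problem in which each of two receivers eavesdrops on the other, and Sadighi *et al.* [12] studied a $K$-user variant with two states.

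This paper concerns two receivers and an *external* eavesdropper, a setting in which the known bounds do not meet. In the state $DDD$, Tandon, Piantanida and Shamai [13] placed the sum SDoF between $36/37$ and $16/15$. Awan, Zaidi and Sezgin [1] introduced the eight-state model and solved the fixed states $PPD$, $PDP$ and $DDP$. They achieved a sum SDoF of $1$ in the state $PDD$. For equal alternation between $PDD$ and $DPD$, they achieved $30/29$ and gave the outer bound $16d_1+4d_2\le17$, $4d_1+16d_2\le17$.

Our main result is the exact SDoF region for all symmetric distributions on the eight states (Theorem 5). It closes the gaps in [1] and [13], and in each case the answer lies strictly between the earlier bounds on the sum SDoF. We also solve the fixed state $PDD$, which completes the list of fixed states. For other asymmetric distributions we give inner and outer bounds, and do not claim that they meet.

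Several ingredients come from earlier work.

- The retransmission of overheard interference is from [2], and its combination with zero-forcing is from [3].
- Received artificial noise serves as a key in [8], [9], [11].
- The eavesdropper's own observations are resent without protection in [1], [8].
- The comparison of generated and consumed key in a converse follows an idea of [10].

The gain over the scheme of [1] has three sources. Keys are generated while data is being delivered, overheard interference is reused as a common key, and one observation of the eavesdropper can serve both receivers. The converse splits every slot into a key-generating, a key-consuming and an unprotected part, which correspond to three kinds of slots in the scheme.

Section II describes the model. Sections III and IV state the results for fixed and alternating CSIT. Section V presents the coding scheme, and Section VI concludes. The converse and the matching of the bounds are in the appendices.

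*Notations:* Boldface letters denote vectors and matrices, $y^t=(y_1,\dots,y_t)$, and $x^+=\max\{x,0\}$. Whenever $i$ and $j$ appear together, $\{i,j\}=\{1,2\}$.

## II. System Model and Definitions

Receivers 1 and 2 are legitimate, and receiver 3 is the eavesdropper. In slot $t=1,\dots,n$, receiver $r$ observes

$$y_{r,t}=\mathbf h_{r,t}\mathbf x_t+n_{r,t},$$

where $\mathbf x_t\in\mathbb C^{3\times1}$, $\sum_t\mathbb E\|\mathbf x_t\|^2\le nP$, and the noises are i.i.d. $\mathcal{CN}(0,1)$. The vectors $\mathbf h_{r,t}\in\mathbb C^{1\times3}$ are independent across receivers and i.i.d. in time. They have bounded densities and finite second moments, as in Rayleigh fading. We write $\mathbf S$ for the collection of all of them. The receivers know $\mathbf S$ at the end of the block; the unit delay in [1] affects only the last slot.

Each slot has a state $S_1S_2S_3\in\{P,D\}^3$. The input $\mathbf x_t$ is a function of the independent uniform messages $W_1,W_2$, private randomness, all past channel vectors, and those $\mathbf h_{r,t}$ with $S_r=P$. Each state occupies an asymptotic fraction $\lambda_{S_1S_2S_3}$ of the slots. As in [1], the order of the states is chosen with the code.

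**Definition 1.** A rate pair is achievable if there are codes of these rates for which receiver $i$ decodes $W_i$ with vanishing error probability and $I(W_1,W_2;y_3^n,\mathbf S)/n\to0$. The SDoF region is the closure of the set of pairs $d_i=\lim_{P\to\infty}R_i(P)/\log P$ obtained from achievable rates.

**Definition 2.** A distribution is *symmetric* if $\lambda_{PDD}=\lambda_{DPD}$ and $\lambda_{PDP}=\lambda_{DPP}$.

We call $DDD$, $PDD$ and $DPD$ the *exposed* states, and denote their fractions by $\alpha_0$, $\alpha_1$ and $\alpha_2$. Let $\lambda_i$ be the fraction of slots with $S_i=P$, and put $\beta_i=\alpha_0+\alpha_j\le1-\lambda_i$. For a pair $(d_1,d_2)$, define

$$e_i=1-d_i,\qquad J_i=2+\lambda_i-2d_i-d_j,\qquad M_i=4+\lambda_i-3d_i-2d_j .$$

These quantities satisfy

$$J_i=2e_i+\lambda_i-d_j,\qquad M_i=2J_i-e_i+1-\lambda_i. \tag{1}$$

**Definition 3.** A *split* consists of non-negative numbers $k_s,c_s,u_s$ with $k_s+c_s+u_s=\alpha_s$ for $s=0,1,2$. We write $c=c_0+c_1+c_2$ and $u=u_0+u_1+u_2$.

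In the scheme, $k_s$, $c_s$ and $u_s$ are the fractions of slots that generate keys, consume keys and are sent unprotected.

## III. SDoF With Fixed CSIT

### A. 24/23-SDoF using the DDD state

**Theorem 1.** In the state $DDD$, the SDoF region consists of the non-negative pairs that satisfy, for $i=1,2$,

$$3d_i\le2,\qquad 8d_i+3d_j\le6,\qquad 15d_i+8d_j\le12 .$$

*Proof:* Apply Theorem 5 below with $\lambda=\alpha=0$ and $\gamma=1$. Its other inequalities hold at the vertices $(\frac23,\frac29)$, $(\frac{12}{19},\frac6{19})$ and $(\frac{12}{23},\frac{12}{23})$, so they are redundant. ∎

### B. 5/4-SDoF using the PDD state

**Theorem 2.** In the state $PDD$, the SDoF region consists of the non-negative pairs that satisfy

$$d_1\le1,\qquad 3d_2\le2,\qquad 3d_1+4d_2\le4,\qquad 10d_1+19d_2\le16 .$$

*Proof:* Apply Theorem 3 below with $\alpha_1=\lambda_1=1$. The first two bounds are $\beta_i\le3e_i$. Adding the two parts of (2a) gives $u-c'\ge1-2J_2$. Comparing this with $u\le e_1$ and with $4u\le M_2+c'$ gives the other two bounds. The vertices $(1,\frac14)$, $(\frac{12}{17},\frac8{17})$ and $(\frac13,\frac23)$ are achieved by schemes 7–9 in Section V-E. ∎

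## IV. SDoF With Alternating CSIT

### A. Outer Bound

**Theorem 3.** Let $(d_1,d_2)$ lie in the SDoF region of an arbitrary distribution. Then there are a split and a number $c'\ge0$ such that, for $i=1,2$,

$$c+c'\le J_i,\qquad k_1+k_2+2k_0\le J_i, \tag{2a}$$

$$u\le e_i,\qquad \beta_i\le3e_i, \tag{2b}$$

$$u+u_i\le J_i, \tag{2c}$$

$$2u+u_i+c_i\le J_i+c+c', \tag{2d}$$

$$4u+u_i\le M_i+c'. \tag{2e}$$

*Proof:* See Appendix I. ∎

### B. Inner Bound

**Theorem 4.** For an arbitrary distribution, a non-negative pair lies in the SDoF region if there is a split with $c=k_1+k_2+2k_0\le2u$ such that, for $i=1,2$,

$$u\le e_i,\qquad 4u+u_i\le M_i, \tag{3a}$$

$$a_i:=\max\Big\{0,\;2u+u_i-J_i,\;\frac{\beta_i+u_i-e_i}{2}\Big\}\le\min\{u,\;2u+u_i-c,\;c-c_i\}. \tag{3b}$$

*Proof:* See Section V-D. ∎

### C. SDoF Region

**Theorem 5.** Consider a symmetric distribution, and put $\lambda=\lambda_1=\lambda_2$, $\alpha=\lambda_{PDD}$ and $\gamma=\lambda_{DDD}$. The SDoF region consists of the non-negative pairs that satisfy, for $i=1,2$,

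$$3d_i\le3-\alpha-\gamma, \tag{4a}$$

$$5d_i+2d_j\le5+2\lambda-2\alpha-\gamma, \tag{4b}$$

$$8d_i+3d_j\le8+3\lambda-2\alpha-2\gamma, \tag{4c}$$

$$2d_i+d_j\le2+\lambda-\max\Big\{\frac{2\alpha+\gamma}3,\frac{2\alpha+2\gamma}5,\frac{5\alpha+2\gamma}7\Big\}, \tag{4d}$$

$$19d_i+10d_j\le20+9\lambda-8\alpha-4\gamma, \tag{4e}$$

$$15d_i+8d_j\le16+7\lambda-4\alpha-4\gamma, \tag{4f}$$

$$25d_i+14d_j\le26+13\lambda-10\alpha-4\gamma, \tag{4g}$$

$$41d_i+23d_j\le44+20\lambda-18\alpha-8\gamma. \tag{4h}$$

*Proof:* See Appendix II. ∎

**Corollary 1.** If $\lambda_{PDD}=\lambda_{DPD}=\frac12$, the SDoF region consists of the non-negative pairs that satisfy, for $i=1,2$,

$$6d_i\le5,\qquad 5d_i+2d_j\le5,\qquad 41d_i+23d_j\le45 .$$

The sum SDoF is $45/32$.

*Proof:* Put $\lambda=\alpha=\frac12$ and $\gamma=0$. The inequalities (4c)–(4g) hold at the vertices $(\frac56,\frac5{12})$, $(\frac{25}{33},\frac{20}{33})$ and $(\frac{45}{64},\frac{45}{64})$, so they are redundant. ∎

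**Remark 1.** By Theorem 2, optimal separate coding in $PDD$ and $DPD$ gives a sum SDoF of $5/4$. Joint coding at equal fractions therefore gains exactly $5/32$.

**Remark 2.** The inner bound in [1, Theorem 6] includes the points $(1,0)$ and $(0,1)$. These require all the time to be spent in one state. At equal fractions the largest $d_i$ is $5/6$, in agreement with [1, Theorem 1].

## V. Coding Scheme

### A. Pending forms and keys

The transmitter holds independent $\mathcal{CN}(0,1)$ information symbols and artificial noise symbols. A *form* is a linear combination of these symbols, with coefficients that may depend on the channel. Each slot carries a vector of forms scaled to power $P$. Scaling changes no span, so we omit it. Receiver noise is accounted for in Lemma 2.

Let $\mathcal V_i$ be the span of all information symbols for receiver $i$, and let $\mathcal V=\mathcal V_1+\mathcal V_2$. Let $\mathcal Y_1,\mathcal Y_2,\mathcal Z$ be the spans of the forms received so far by receivers 1, 2, 3. The transmitter keeps a list of *pending forms* for receiver $i$. Let $\mathcal U_i$ be the span of this list and $\mathcal Y_i$, that is, what receiver $i$ would know if its list were delivered. Each pending form has a label:

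- $\mathsf S$: no property is required. New information symbols enter with this label.
- $\mathsf A$: the form lies in $\mathcal U_1\cap\mathcal U_2$.
- $\mathsf L$: the form lies in $\mathcal Z$.
- $\mathsf Q$: the form lies in $\mathcal U_1\cap\mathcal U_2\cap\mathcal Z$.
- $\mathsf T$: the form is tied to a form on the other list, and their sum lies in $\mathcal Z$.

At no cost, $\mathsf Q$ may be relabelled $\mathsf A$ or $\mathsf L$, and any form or tied pair may be relabelled $\mathsf S$. The zero form qualifies for every label.

The transmitter also keeps a stock of forms called *keys*. A key of type $\mathsf K_i$ lies in $\mathcal U_i$, and one of type $\mathsf K_{12}$ lies in $\mathcal U_1\cap\mathcal U_2$. We maintain two properties.

- **(P1)** $\mathcal U_1$ and $\mathcal U_2$ never shrink, and all labels and key types are valid.
- **(P2)** $\mathcal Z\cap\mathcal V=\{0\}$, and the keys in stock are linearly independent modulo $\mathcal V+\mathcal Z$.

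### B. Elemental slots

We drop the time index.

*1) Key slots.* In $DDD$, send three fresh noise symbols and store $\mathbf h_i\mathbf x$ as a $\mathsf K_i$ key, for $i=1,2$. In $PDD$, send an $\mathsf S$-form of receiver 1 along $\mathbf h_1^*$, and two fresh noise symbols along a basis of $\ker\mathbf h_1$. Remove that form from its list and store $\mathbf h_2\mathbf x$ as a $\mathsf K_2$ key. The state $DPD$ is handled symmetrically.

*2) Data slots.* There are three kinds, each with a transmit space $E$.

- A *masked* slot has $E=\mathbb C^3$.
- A *shielded* slot requires $S_3=P$ and has $E=\ker\mathbf h_3$.
- An *open* slot has $E$ equal to the span of the first two antennas.

The transmitter sends

$$\mathbf x=\mathbf x_1+\mathbf x_2,\qquad \mathbf x_j=\mathbf B_j(\theta_j\mathbf v_j+\omega\boldsymbol\kappa_j).$$

Here $\mathbf v_j$ consists of forms removed from list $j$, and $\boldsymbol\kappa_j$ consists of zeros and keys removed from the stock. The public scalars $\theta_1,\theta_2,\omega$ are drawn independently in each slot from a continuous distribution.

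A data slot has a *mode* $(\pi_1,\pi_2)$, in which $\pi_i$ specifies how $\mathbf x_j$ interferes at receiver $i$.

- $\pi_i=\mathsf o$ (overheard): $\mathbf B_j$ is a basis of $E$, the standard one in a masked slot. The entries of $\mathbf v_j$ are $\mathsf S$-forms.
- $\pi_i=\mathsf n$ (nulled, requires $S_i=P$): $\mathbf B_j$ is a basis of $E\cap\ker\mathbf h_i$. The entries are $\mathsf S$-forms.
- $\pi_i=\mathsf a$ (aligned): $\mathbf B_j$ is a basis of the vectors in $E$ with first coordinate zero. The entries are $\mathsf A$-forms.

Each basis depends only on the channel vectors that define its span. In an open slot, $\mathsf L$ and $\mathsf Q$ replace $\mathsf S$ and $\mathsf A$, and no keys are used.

A masked slot uses one *masking key*, which must lie in $\mathcal U_i$ for each $i$ with $\pi_i=\mathsf a$. It is the first entry of $\boldsymbol\kappa_j$, for one $j$ such that the key lies in $\mathcal U_j$. In addition, a masked or shielded slot with $\pi_i=\mathsf o$ may *share* a $\mathsf K_j$ key. That key is the last entry of $\boldsymbol\kappa_j$, and $\mathbf h_i\mathbf x_j$ is then stored as a $\mathsf K_{12}$ key. In all cases the entries of $\mathbf x_j$ lie in $\mathcal U_j$, and they also lie in $\mathcal U_i$ if $\pi_i=\mathsf a$.

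After the slot, the lists are updated as follows.

- **(U1)** For each $i$ with $\pi_i=\mathsf o$, add $\mathbf h_i\mathbf x_j$ to both lists. Its label is $\mathsf A$, or $\mathsf Q$ in an open slot.
- **(U2)** In a masked slot, add one more form to each list $j$. If $\pi_j=\mathsf a$, add $\mathbf h_3\mathbf x$, labelled $\mathsf Q$ if $\pi_i=\mathsf a$ and $\mathsf L$ otherwise. If $\pi_j\ne\mathsf a$, add $\mathbf h_3\mathbf x_j$, labelled $\mathsf A$ if $\pi_i=\mathsf a$ and $\mathsf T$ otherwise.

**Table I.** Forms removed from and added to list $j$. Open slots follow the shielded rows with $\mathsf L,\mathsf Q$ in place of $\mathsf S,\mathsf A$.

| Slot | $\pi_i=\mathsf a$ | $\pi_i=\mathsf n$ | $\pi_i=\mathsf o$ |
|---|---|---|---|
| masked, $\pi_j=\mathsf a$ | 2A → Q | 2S → L | 3S → A + L |
| masked, $\pi_j=\mathsf n$ | 2A → A | not used | 3S → A + T |
| masked, $\pi_j=\mathsf o$ | 2A → 2A | 2S → A + T | 3S → 2A + T |
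| shielded, $\pi_j\ne\mathsf o$ | A → none | S → none | 2S → A |
| shielded, $\pi_j=\mathsf o$ | A → A | S → A | 2S → 2A |

In $PPD$, we zero-force one $\mathsf S$-form to each receiver and add fresh noise in $\ker\mathbf h_1\cap\ker\mathbf h_2$, as in [1]. We count this as a shielded slot of mode $(\mathsf n,\mathsf n)$.

*3) Forwarding slots.* Send one $\mathsf L$- or $\mathsf Q$-form of one receiver from the first antenna, and remove it from its list.

*4) Untying slots.* In mode $(\mathsf n,\mathsf o)$, remove an $\mathsf L$-form $\ell$ of receiver 1 and a tied pair $(w_1,w_2)$. Choose a non-zero $\mathbf b\in\ker\mathbf h_1$ and send the sum of

$$\mathbf x_1=\mathbf h_1^*\ell+\mathbf bw_1,\qquad \mathbf x_2=\mathbf bw_2 .$$

Add $\mathbf h_2\mathbf x_1$ to both lists with label $\mathsf A$. Mode $(\mathsf o,\mathsf n)$ is symmetric.

In mode $(\mathsf o,\mathsf o)$, remove two tied pairs $(w_1,w_2)$ and $(w_1',w_2')$, and send the sum of the vectors $\mathbf x_i=[w_i\;w_i'\;0]^T$. Add $\mathbf h_1\mathbf x_2$ and $\mathbf h_2\mathbf x_1$ to both lists with label $\mathsf A$.

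**Lemma 1.** Every elemental slot preserves (P1) and (P2) almost surely.

*Proof:* We begin with (P1). In key slots, forwarding slots and $PPD$ slots, each removed form is received. In an untying slot, the received form and the added forms determine the removed ones.

In a data slot, the new space $\mathcal U_j$ contains the following forms:

- $\mathbf h_j\mathbf x_j$ if $\pi_j\ne\mathsf a$, and $\mathbf h_j\mathbf x$ if $\pi_j=\mathsf a$;
- $\mathbf h_i\mathbf x_j$ if $\pi_i=\mathsf o$;
- the form in (U2) if the slot is masked.

Their number equals the length of $\mathbf v_j$. Stacked, they equal $\theta_j\mathbf C\mathbf v_j+\mathbf r$. The rows of $\mathbf C$ are the corresponding vectors $\mathbf h_r\mathbf B_j$, so $\mathbf C$ is almost surely invertible. The entries of $\mathbf r$ lie in the old $\mathcal U_j$ and do not involve $\theta_j$.

Modulo the old $\mathcal Y_j$ and the forms left on list $j$, the stack is therefore $(\theta_j\mathbf C+\mathbf C')\mathbf v_j$, with $\mathbf C'$ not depending on $\theta_j$. This matrix is singular for only finitely many $\theta_j$. Hence the new $\mathcal U_j$ contains $\mathbf v_j$, and so contains the old $\mathcal U_j$. The new labels and key types are valid by construction.

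We turn to (P2). In open, forwarding and untying slots, every transmitted form already lies in $\mathcal Z$. In key slots and $PPD$ slots, the fresh noise enters $\mathbf h_3\mathbf x$ and the new keys through an invertible matrix.

In a masked slot, stack $\mathbf h_3\mathbf x$ and the new keys. The stack equals $\omega\mathbf G\boldsymbol\kappa+\mathbf r'$, where $\boldsymbol\kappa$ lists the keys used and $\mathbf r'$ does not involve $\omega$. The square matrix $\mathbf G$ is block triangular. If the masking key is in $\boldsymbol\kappa_j$, one diagonal block is either the first entry of $\mathbf h_3\mathbf B_j$ or a $2\times2$ submatrix of $[\mathbf h_3;\mathbf h_i]$. The other block, if present, is an entry of $\mathbf h_j$. Thus $\mathbf G$ is almost surely invertible.

Work modulo $\mathcal V$, the old $\mathcal Z$ and the unused keys, and extend $\boldsymbol\kappa$ to a basis. The coordinates of the stack along $\boldsymbol\kappa$ form a matrix $\omega\mathbf G+\mathbf G'$, which is almost surely invertible. So $\mathbf h_3\mathbf x$, the new keys and the unused keys are independent modulo the old $\mathcal V+\mathcal Z$, and (P2) follows. A shielded slot is treated in the same way, with $\mathbf h_3\mathbf x=0$ omitted and $\mathbf G$ diagonal. ∎

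### C. From counting to secure rates

A *schedule* assigns non-negative rates to elemental slots and relabellings, such that the slots fit into the given state fractions. It is *balanced* for $(d_1,d_2)$ if the following hold when new information symbols enter list $i$ at rate $d_i$:

- on each list, each label is removed at least as fast as it is added;
- each key type is produced at least as fast as it is used.

**Lemma 2.** If a balanced schedule exists, then $(d_1,d_2)$ lies in the SDoF region.

*Proof:* Run $N$ rounds. In round $l$, perform an operation of rate $\nu$ exactly $\lfloor l\nu\rfloor-\lfloor(l-1)\nu\rfloor$ times. If a required label is absent, use the zero form. Over any interval, additions exceed scheduled removals by at most a constant, so the lists remain bounded.

For the same reason, a bounded initial stock of keys suffices. It can be built in $O(1)$ slots from $DDD$-type key slots and masked $(\mathsf o,\mathsf o)$ slots, which can be run in any state. After $N+O(1)$ slots, Lemma 1 gives, almost surely,

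$$\dim(\mathcal V_i\cap\mathcal Y_i)\ge Nd_i-O(1),\qquad \mathcal V\cap\mathcal Z=\{0\}.$$

By Fubini's theorem, we may fix the public scalars so that this remains true.

Now restore the power scaling and the receiver noise, and let $V_i$ be the vector of information symbols of receiver $i$. Given $\mathbf S$, the mutual information between a set of symbols and the output of a receiver is

$$\log\det(\mathbf I+P\mathbf A\mathbf A^*)-\log\det(\mathbf I+P\mathbf A'\mathbf A'^*),$$

where $\mathbf A$ is the matrix of received coefficients and $\mathbf A'$ omits the columns of those symbols. Divided by $\log P$, this tends to $\operatorname{rank}\mathbf A-\operatorname{rank}\mathbf A'$, which is the dimension of the corresponding intersection above. It is also bounded by $\sum_t\log(1+P\|\mathbf h_{r,t}\|^2)$. Dominated convergence gives

$$I(V_i;\mathbf y_i|\mathbf S)\ge(Nd_i-O(1))\log P-o(\log P),\qquad I(V_1,V_2;\mathbf y_3|\mathbf S)=o(\log P).$$

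Independent repetitions of the block form a memoryless channel. We use the random coding theorem for wiretap channels [6], [7]. For input $V$, legitimate output $Y$ and eavesdropper output $Z$, an i.i.d. binned codebook of message rate below $I(V;Y)-I(V;Z)$ has vanishing average error probability and vanishing average leakage per channel use.

Apply this theorem to two independent codebooks, with $V=V_i$, $Y=(\mathbf y_i,\mathbf S)$ and $Z=(\mathbf y_3,V_j,\mathbf S)$. Given the codebooks, the joint leakage is at most the sum of these two leakages. Markov's inequality then selects deterministic codebooks, at the cost of a constant factor in power. Letting $P\to\infty$ and then $N\to\infty$ completes the proof. ∎

### D. Proof of Theorem 4

Put

$$f_i=c-c_i-a_i,\qquad m_i=1-\lambda_i-\beta_i,\qquad g_i=\min\{m_i,\;2a_i+e_i-\beta_i-u_i\}.$$

These numbers are non-negative, and $m_i$ is the fraction of non-exposed slots with $S_i=D$. We first show that

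$$d_i\le k_i+c_i+2a_i+(1-\alpha_i-\beta_i-g_i), \tag{5a}$$

$$d_j\le k_j+2c_i+3f_i+(\lambda_i-\alpha_i)+2g_i, \tag{5b}$$

$$a_i\le k_j+k_0+f_i+g_i. \tag{5c}$$

Inequality (5a) restates $g_i\le2a_i+e_i-\beta_i-u_i$. Let $\tau_i=k_j+k_0+c-c_i=\beta_i-u+u_i\ge0$. Then (5c) reads $g_i\ge2a_i-\tau_i$. Since $c=k_1+k_2+2k_0$, the right side of (5b) equals $2\tau_i+\lambda_i-u_i-3a_i+2g_i$. There are two cases.

- Suppose $g_i=2a_i+e_i-\beta_i-u_i$. Then (5c) is $u\le e_i$, and by (1), (5b) is $a_i\ge2u+u_i-J_i$. This case applies whenever $a_i>0$, because $2a_i+e_i-\beta_i-u_i$ then equals either $0$ or $m_i+4u+u_i-M_i\le m_i$.
- Otherwise $a_i=0$ and $g_i=m_i$. Then (5c) is trivial, and the right side of (5b) is at least $\tau_i+m_i+\lambda_i-u_i=1-u\ge d_j$.

We now construct the schedule.

*Key slots and shielded slots.* Use key slots at rates $k_0,k_1,k_2$. Make every non-exposed slot shielded. In these slots, take $\pi_i=\mathsf n$ when $S_i=P$. When $S_i=D$, take $\pi_i=\mathsf o$ at rate $g_i$ and $\pi_i=\mathsf a$ otherwise.

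*Masked slots.* Represent them by the interval $[0,c]$. From left to right, let $\pi_1$ equal $\mathsf n,\mathsf o,\mathsf a$ on lengths $c_1,f_1,a_1$, and let $\pi_2$ equal $\mathsf a,\mathsf o,\mathsf n$ on lengths $a_2,f_2,c_2$. The two $\mathsf n$-intervals are disjoint, so the modes fit the states.

Assign the $\mathsf K_2$ keys to the leftmost length $k_1+k_0$, and the $\mathsf K_1$ keys to the rest. A $\mathsf K_j$ key assigned to a slot with $\pi_i=\mathsf a$ must first be shared. This is needed at rate $(a_i-k_j-k_0)^+$, and is possible at rate $f_i+g_i$. By (5c), the keys balance.

The masked slots produce tied pairs at rate $T=(c-a_1-a_2)^+$. On list $j$, they produce $\mathsf L$- and $\mathsf Q$-forms at total rate $a_j$, and $\mathsf L$-forms alone at rate $c-a_i-T$.

*Open slots.* In the remaining fraction $u$, use $\pi_i=\mathsf o$ at rate $q_i=u-a_i$, use $\pi_i=\mathsf n$ at rate $\nu_i=\min\{u_i,a_i\}$, and use $\pi_i=\mathsf a$ otherwise. By (3b) and $c\le2u$,

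$$\nu_i+2q_i\ge c-a_i. \tag{6}$$

Give the modes $(\mathsf n,\mathsf o)$, $(\mathsf o,\mathsf n)$ and $(\mathsf o,\mathsf o)$ the respective rates

$$t_1=\min\{\nu_1,q_2\},\qquad t_2=\min\{\nu_2,q_1\},\qquad t_0=\min\{q_1-t_2,\;q_2-t_1\}.$$

The remaining values of $\pi_1,\pi_2$ can be paired without forming $(\mathsf n,\mathsf n)$. Indeed, if $t_0>0$ then no $\mathsf n$ remains, and if $t_0=0$ it is enough that $\nu_1+\nu_2\le u$. Since $\nu_i\le u_i$, the modes fit the states.

We claim that $t_1+t_2+2t_0\ge T$. By symmetry, assume $t_0=q_1-t_2$. If $t_1=\nu_1$, the sum is $\nu_1+2q_1-t_2\ge c-a_1-a_2$ by (6). Otherwise $t_1=q_2$ and $t_0=0$, and the sum is $q_1+q_2\ge c-a_1-a_2$.

We can therefore replace some open slots by untying slots of the same mode, so that tied pairs are removed at rate exactly $T$. On list $j$, the open and untying slots together remove $\mathsf L$- and $\mathsf Q$-forms at net rate $u-q_j=a_j$. They remove $\mathsf L$-forms at rate $\nu_i+2q_i-T$, which suffices by (6). Supplying any excess by relabelling $\mathsf Q$ as $\mathsf L$ balances both labels.

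Finally, Table I shows that the right side of (5b) is the rate at which $\mathsf S$-forms leave list $j$. The right side of (5a) is the net rate at which $\mathsf S$-, $\mathsf A$- and $\mathsf T$-forms together leave list $i$. Supplying any excess in (5b) by relabelling $\mathsf A$ as $\mathsf S$ balances the remaining labels. Lemma 2 completes the proof. ∎

**Remark 3.** For the point $(\frac{45}{64},\frac{45}{64})$ of Corollary 1, divide 64 $PDD$ slots as follows:

- 25 key slots;
- 20 masked $(\mathsf n,\mathsf a)$ slots and 5 masked $(\mathsf n,\mathsf o)$ slots;
- 6 open $(\mathsf n,\mathsf a)$ slots, 3 open $(\mathsf n,\mathsf o)$ slots and 5 untying $(\mathsf n,\mathsf o)$ slots.

Use the mirror image in 64 $DPD$ slots. All labels balance, and each receiver obtains 90 symbols per 128 slots.

### E. Schemes for the remaining corner points

Table II lists further balanced schedules, in slots and symbols per round. An entry $p-q$ means that the slots remove $p$ $\mathsf S$-forms and leave a surplus of $q$ other forms, which are relabelled $\mathsf S$. Thus $p-q$ new symbols are served. The entries are read off from Table I. We abbreviate the mode $(\mathsf n,\mathsf o)$ to "no", and so on.

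**Table II.**

| No. | States | $(k_1,k_2,k_0)$ | Masked slots | Other slots | Receiver 1 | Receiver 2 |
|---|---|---|---|---|---|---|
| 1 | 6 PDD, 6 DPD | (3,2,0) | 2 no, 1 na, 2 an | 2 forwarding to 1 | 13−3 | 8−3 |
| 2 | 2 PDD, 2 DPD, 7 DDD | (2,2,0) | 2 ao, 1 oa, 1 aa | 3 forwarding to 1 | 8−0 | 5−1 |
| 3 | 9 DDD | (0,0,2) | 2 ao, 1 oa, 1 aa | 3 forwarding to 1 | 6−0 | 3−1 |
| 4 | 1 PPP or 1 PPD | – | – | shielded nn | 1−0 | 1−0 |
| 5 | 1 PDP, 1 DPP | – | – | shielded no, an | 3−1 | 1−0 |
| 6 | 1 DDP | – | – | shielded ao | 2−1 | 0 |
| 7 | 4 PDD | (2,0,0) | 1 no, 1 na | – | 5−1 | 4−3 |
| 8 | 17 PDD | (6,0,0) | 2 no, 4 na | 1 untying oo, 4 forwarding to 2 | 12−0 | 12−4 |
| 9 | 3 PDD | (1,0,0) | 1 na | 1 forwarding to 2 | 1−0 | 2−0 |

In schemes 2 and 3, the $(\mathsf o,\mathsf a)$ slot shares a $\mathsf K_2$ key for use in the $(\mathsf a,\mathsf a)$ slot, and the $\mathsf Q$-form of receiver 2 is relabelled $\mathsf A$. The other schemes need no key sharing.

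## VI. Conclusion

We have determined the SDoF region of the two-receiver MISO wiretap channel for all symmetric distributions of perfect and delayed CSIT, and for the fixed state $PDD$. In the symmetric case the region depends on the distribution only through $\lambda_1$, $\lambda_{PDD}$ and $\lambda_{DDD}$. The exact region for general asymmetric distributions remains open.

## Appendix I: Proof of Theorem 3

For $A\subseteq\{1,2,3\}$, let $y_{A,t}$ be the outputs of the receivers in $A$. Let $F$ consist of messages, outputs before time $t$, and time-$t$ outputs of receivers outside $A$. Define

$$H_t(A|F)=\frac{h(y_{A,t}|F,\mathbf S)-|A|\log\pi e}{\log P}.$$

This quantity obeys the chain rule and decreases as $F$ grows. It is non-negative, because the noise in $y_{A,t}$ is independent of $(\mathbf x_t,F,\mathbf S)$.

We write $\lesssim$ for an inequality that holds up to $C(1+\mathbb E\|\mathbf x_t\|^2/P)/\log P$, where $C$ depends only on the fading law. These errors average to $O(1/\log P)$. The Gaussian entropy bound and Jensen's inequality give $H_t(r|F)\lesssim1$ for a single receiver $r$.

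The following lemma is a version of the statistical equivalence property used in [1], [8], [11]; see [4], [14] for related inequalities. With three antennas, two independently faded outputs do not determine the input. We therefore use a correlated copy of the receiver.

**Lemma 3.** Suppose $S_r=D$ in slot $t$, and let $r'\ne r$. If $F$ contains neither $y_{r,t}$ nor $y_{r',t}$, then

$$H_t(r'|F,y_{r,t})\lesssim H_t(r|F).$$

*Proof:* Drop the index $t$. Let $G$ consist of $F$ and all channel vectors except the current $\mathbf h_r$. Then $\mathbf h_r$ is independent of $(\mathbf x,G)$.

Write $\mathbf h_r=s\,\mathbf h_{r'}/\|\mathbf h_{r'}\|+\mathbf w$ with $\mathbf w\perp\mathbf h_{r'}$. Using fresh randomness, draw $\tilde s$ from the conditional law of $s$ given $(\mathbf w,\mathbf h_{r'})$. Define $\tilde{\mathbf h}$ by replacing $s$ with $\tilde s$, and let $\tilde y=\tilde{\mathbf h}\mathbf x+\tilde n$ with fresh noise. The triples $(\tilde y,\tilde{\mathbf h},G)$ and $(y_r,\mathbf h_r,G)$ have the same law.

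Put $\theta=(s-\tilde s)/\|\mathbf h_{r'}\|$. Then $y_{r'}-(y_r-\tilde y)/\theta$ consists only of noise, with conditional variance $1+2/|\theta|^2$. Hence

$$
\begin{aligned}
H_t(r'|F,y_r)\log P&=I(\mathbf x;y_{r'}|y_r,G,\mathbf h_r,\tilde{\mathbf h})\\
&\le I(\mathbf x;\tilde y|y_r,G,\mathbf h_r,\tilde{\mathbf h})+I(\mathbf x;y_{r'}|y_r,\tilde y,G,\mathbf h_r,\tilde{\mathbf h})\\
&\le H_t(r|F)\log P+\mathbb E\log(1+2/|\theta|^2).
\end{aligned}
$$

It remains to show that the last expectation is finite. Let $f$ bound the density of $\mathbf h_r$, and let $p$ be the density of $\mathbf w$ on its two-dimensional complex space, given $\mathbf h_{r'}$. For every $R>0$,

$$\Pr\{|s-\tilde s|<\epsilon\mid\mathbf h_{r'}\}\le\int\min\{p(\mathbf w),\pi f\epsilon^2\}\,d\mathbf w\le\frac{\mathbb E\|\mathbf h_r\|^2}{R^2}+O(\epsilon^2R^4).$$

Taking $R=\epsilon^{-1/3}$ gives the bound $O(\epsilon^{2/3})$, which suffices. ∎

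A bar denotes an average over $t$. For a set of messages $U$, let $H(A|U)$ be the average of $H_t(A|U,y_A^{t-1})$. It is non-decreasing in $A$, because the input does not depend on the receiver noise. All averages are bounded. We pass to subsequential limits as $n\to\infty$ and then $P\to\infty$, so that the error terms vanish.

Let $W=(W_1,W_2)$ and $z_t=H_t(3|y_3^{t-1})$. Fano's inequality and the secrecy condition give

$$d_i\le H(A|U)-H(A|U,W_i)\qquad(i\in A,\ U\in\{\emptyset,W_j\}), \tag{7}$$

$$H(3|W)=H(3|W_i)=\bar z. \tag{8}$$

*Step 1: the split.* Let $\Phi_t$ denote all outputs before time $t$, and put

$$\kappa_t=H_t(3|W,\Phi_t,y_{1,t},y_{2,t}),\qquad \xi_t=z_t-\kappa_t\ge0 .$$

Define $k_s$, $c_s$ and $u_s$ by summing $\kappa_t$, $\xi_t$ and $1-z_t$, respectively, over the slots in exposed state $s$ and dividing by $n$. Define $c'$ by doing the same for $\xi_t$ over the non-exposed slots. In the limit this is a split, and $\bar\xi=c+c'$.

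Fix $i$. Let $\chi_t=1$ if $S_i=P$ and $\chi_t=0$ otherwise. Let $\sigma_t=z_t$ in exposed slots and $\sigma_t=1$ otherwise. Then $\bar\sigma=1-u$ and $\overline{\chi\sigma}=\lambda_i-u_i$. Finally, put $o_t=H_t(i|W_i,y_i^{t-1})$. By (7), $\bar o\le e_i$.

*Step 2: proof of (2a).* Let $N_t=H_t(12|W,y_{12}^{t-1})$. Lemma 3 gives $H_t(12|W_i,y_{12}^{t-1})\lesssim2o_t+\chi_t$. By (7), $d_j+\bar N\le2e_i+\lambda_i$, so $\bar N\le J_i$.

By (8), $\bar z\le H(123|W)\le\bar N+\bar\kappa$, so $c+c'\le\bar N$. Moreover,

$$N_t\ge H_t(1|W,\Phi_t,y_{2,t})+H_t(2|W,\Phi_t,y_{1,t}).$$

By Lemma 3, each term on the right whose receiver has delayed CSIT is at least $\kappa_t$, up to the error term. Hence $k_1+k_2+2k_0\le\bar N$.

*Step 3: proof of (2b).* Let $p_t=H_t(i3|W_i,y_{i3}^{t-1})$ and $v_t=p_t-z_t$. Lemma 3, applied to the eavesdropper in exposed slots, gives $H_t(i3|y_{i3}^{t-1})\lesssim z_t+\sigma_t$. With (7) and (8), this yields

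$$0\le\bar v\le e_i-u. \tag{9}$$

In particular, $u\le e_i$.

In every slot $v_t\le o_t$. In an exposed slot with $S_i=D$, Lemma 3 gives $p_t\lesssim2o_t$, so $v_t\lesssim2o_t-z_t$. Averaging gives $0\le2e_i-(\beta_i-u_0-u_j)$. Therefore $\beta_i\le2e_i+u\le3e_i$.

*Step 4: proof of (2c)–(2e).* Let $F=(W_i,\Phi_t)$ and $\rho_t=H_t(j|F,y_{i,t},y_{3,t})$. By (7) and (8), $d_j+\bar z\le H(123|W_i)\le\bar p+\bar\rho$. Thus

$$d_j\le\bar v+\bar\rho. \tag{10}$$

Put $\eta_t=H_t(3|F)$ and $\zeta_t=H_t(i|F,y_{3,t})$. Then

$$\kappa_t\le\eta_t\le z_t,\qquad \eta_t+\zeta_t\le p_t,\qquad 0\le\zeta_t\le\min\{o_t,\;v_t+\xi_t\}.$$

Lemma 3 gives $\rho_t\lesssim\zeta_t$ if $S_i=D$, and $\rho_t\lesssim\eta_t$ if the slot is exposed. In particular, $\rho_t\lesssim\sigma_t$ in every slot. We claim that

$$\rho_t\lesssim o_t+\chi_t\sigma_t, \tag{11a}$$

$$\rho_t\lesssim v_t+\chi_t\sigma_t+\xi_t\,\mathbf 1\{t\text{ is not in exposed state }i\}, \tag{11b}$$

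$$2\rho_t\lesssim v_t+(1+\chi_t)\sigma_t+\xi_t\,\mathbf 1\{t\text{ is not exposed}\}. \tag{11c}$$

The first is immediate. For (11b), there are three cases:

- If $S_i=D$, use $\rho_t\lesssim\zeta_t\le v_t+\xi_t$.
- If $S_i=P$ and the slot is exposed, use $\rho_t\lesssim\eta_t\le p_t=v_t+\sigma_t$.
- If $S_i=P$ and the slot is not exposed, use $\rho_t\lesssim1$ and $v_t+\xi_t\ge0$.

For (11c), an exposed slot with $S_i=D$ has $2\rho_t\lesssim\eta_t+\zeta_t\le v_t+\sigma_t$. In all other slots, add $\rho_t\lesssim\sigma_t$ to (11b).

Averaging (11) and using (9) and (10), we obtain

$$
\begin{aligned}
d_j&\le(e_i-u)+e_i+\lambda_i-u_i,\\
d_j&\le2(e_i-u)+\lambda_i-u_i+c+c'-c_i,\\
2d_j&\le3(e_i-u)+1-u+\lambda_i-u_i+c' .
\end{aligned}
$$

These are (2c), (2d) and (2e). The conditions (2) are preserved under limits, so they hold on the whole SDoF region. ∎

## Appendix II: Proof of Theorem 5

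### Converse

Take the split from Theorem 3. Adding the two parts of (2a) gives $u-c'\ge2\alpha+\gamma-2J_i$. Adding twice the first part to the second, and using $k_1+k_2\le2\alpha$, gives $u-c'\ge\alpha+\gamma-\frac32J_i$. We claim that

$$
\begin{aligned}
&\max\Big\{2\alpha+\gamma-2J_i,\ \alpha+\gamma-\tfrac32J_i\Big\}\\
&\qquad\le\min\Big\{e_i,\ J_i,\ \frac{M_i}4,\ \frac{M_1+M_2+\gamma}9,\ \frac{3J_i-\alpha}2,\ \frac{4J_i+J_j-2\alpha}4\Big\}.
\end{aligned}\tag{12}
$$

It suffices to bound $u-c'$ by each term on the right. The first three bounds follow from (2b), (2c) and (2e). For the fourth, sum (2e) over both receivers and use $u_1+u_2\ge u-\gamma$. For the fifth, substitute $u_i+c_i=\alpha-k_i$ in (2d) and use (2a). For the sixth, sum (2d) over both receivers and do the same.

The inequalities (4b)–(4h) are nine of the twelve comparisons in (12). They compare the first term on the left with all six terms on the right, and the second term with the first three. Finally, (4a) is part of (2b).

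### Achievability

The SDoF region is convex, symmetric and closed under decreasing either coordinate. It therefore suffices to achieve the vertices of the polygon defined by $d_1\ge d_2\ge0$ and by (4) with $i=1$. At such a vertex, put

$$\Delta=d_1-d_2,\qquad c=J_1,\qquad u=\max\{2\alpha+\gamma-2c,\ \alpha+\gamma-\tfrac32c\}.$$

Then $e_2=e_1+\Delta$, $J_2=c+\Delta$ and $M_2=M_1+\Delta$. The first term attains the maximum exactly when $c\le2\alpha$. We have

$$
\begin{aligned}
&\text{(i) }u\le e_1,&&\text{(ii) }u\le c,&&\text{(iii) }4u\le M_1,\\
&\text{(iv) }9u\le2M_1+\Delta+\gamma,&&\text{(v) }2u\le3c-\alpha,&&\text{(vi) }4u\le5c+\Delta-2\alpha .
\end{aligned}
$$

For $c\le2\alpha$, these are contained in (4). For $c\ge2\alpha$, (i)–(iii) are contained in (4), and they imply (iv)–(vi) because $u\le\gamma$. Note also that (ii) gives $2\alpha\le3c$.

Define

$$u_1=(\alpha-c-\Delta/2)^+,\qquad B=\alpha+\gamma+2c-4u-e_1 .$$

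**Lemma 4.** If (i)–(vi) hold, $c\le2u$ and $B\le u_1$, then $(d_1,d_2)$ lies in the SDoF region.

*Proof:* We apply Theorem 4 with

$$
\begin{aligned}
&u_2=2(\alpha-c)^+-u_1,\qquad u_0=\min\{u,\gamma\},\\
&k_1=\min\Big\{\alpha,\,c,\,\frac{c+\Delta}2\Big\},\qquad k_2=\min\{c,2\alpha\}-k_1,\qquad k_0=\Big(\frac c2-\alpha\Big)^+,
\end{aligned}
$$

and $c_s=\alpha_s-u_s-k_s$. The $u_s$ and $k_s$ are non-negative, $u_0+u_1+u_2=u$, and $k_1+k_2+2k_0=c$. Also,

$$0\le u_2-u_1\le\Delta,\qquad 0\le k_1-k_2\le\Delta. \tag{13}$$

We check that this is a split with $c_0+c_1+c_2=c$. If $c\ge2\alpha$, then $c_1=c_2=0$ and $c_0=c$. If $c<2\alpha$, the sum is $2\alpha+\gamma-u-c=c$, and $c_0\ge0$. In this case $c_1\ge0$, because $\alpha-u_1=\min\{\alpha,c+\Delta/2\}\ge k_1$. For $c_2\ge0$ we need $u_2+k_2\le\alpha$, and one of the following holds:

- $c\ge\alpha$, and then $u_2=0$;
- $c<\alpha$ and $k_2=0$, and then $u_2\le2\alpha-2c\le\alpha$;
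- $c<\alpha$ and $k_2=(c-\Delta)/2$, and then $u_2\le\alpha-c+\Delta/2$.

For $i=1$, (3a) follows from (i), together with (iii) if $u_1=0$ and (iv) if $u_1>0$. In the latter case $2u_1=u-\gamma-\Delta$. For $i=2$, (3a) then follows from (13).

We turn to (3b). The hypotheses $c\le2u$ and $B\le u_1$ give $a_1=2u+u_1-c$, and (13) gives $a_2\le a_1$. Hence $a_i\le2u+u_i-c$. By (vi),

$$\alpha-c-\Delta/2\le\tfrac32c-2u\le c-u .$$

With (ii), this gives $u_1\le c-u$, so $a_i\le u$.

The condition $a_1\le c-c_1$ reads $\alpha-k_1\le2(c-u)$. For the three possible values of $k_1$, this is (ii), (v) and (vi).

It remains to show $a_2\le c-c_2$. For the second term in the definition of $a_2$, we need $\alpha-k_2\le2(c-u)+\Delta$, which follows from the preceding bound and (13). For the third term, use $\alpha+\gamma\le u+2c-\alpha$ and $e_2\ge u+\Delta$ to obtain

$$\alpha+\gamma+u_2-e_2\le2c-c_2-k_2-\Delta .$$

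So it is enough that $c_2\le k_2+\Delta$. This is trivial if $c\ge2\alpha$. Otherwise $c_2+k_2=\alpha-u_2\le c=k_1+k_2$, and hence $c_2\le k_1\le k_2+\Delta$. ∎

The vertices fall into four cases.

*Case 1: one of (ii)–(vi) is an equality.* This includes every vertex at which one of (4d)–(4h) is tight. We verify the hypotheses of Lemma 4.

Equality in (ii), (v) or (vi) gives $c\le2u$, because $2\alpha\le3c$. For (iii) and (iv), the identity $3e_1=c+1-\lambda-\Delta$ and (1) give

$$3M_1\ge5c+2(\alpha+\gamma).$$

Equality in either of them gives $u\ge2M_1/9\ge0$, which forces $\alpha+\gamma\ge c$. Therefore $M_1\ge7c/3$ and $u\ge14c/27\ge c/2$.

Next, (1) gives $B\le M_1-4u$. Inequality (i) and the definition of $u$ give $B\le4(c-u)-\alpha$. Consequently:

- equality in (ii), (iii) or (v) gives $B\le0$;
- equality in (vi) gives $B\le\alpha-c-\Delta$;
- equality in (iv) gives $2B\le u-\gamma-\Delta\le2(\alpha-c)^+-\Delta$.

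In each case $B\le u_1$.

*Case 2: $d_2=0$, or (4a) is tight.* Measure $\alpha,\gamma,e_1,J_1$ per round, so that they add under time sharing. Schemes 1, 2 and 3 in Table II have

$$(\alpha,\gamma;e_1,J_1)=(6,0;2,5),\quad(2,7;3,4),\quad(0,9;3,4).$$

Schemes 4–6 have all four values equal to zero, and by symmetry of the distribution they can fill the non-exposed slots. In the exposed slots, use schemes 1 and 2 if $2\gamma\le7\alpha$, and schemes 2 and 3 otherwise. This achieves the non-negative pair with

$$e_1=\frac{\alpha+\gamma}3,\qquad J_1=\max\Big\{\frac{5\alpha+2\gamma}6,\frac{4(\alpha+\gamma)}9\Big\}.$$

By (4a)–(4c), this pair dominates the vertex.

*Case 3: $\Delta=0$, and (4b) or (4c) is tight.* Then $u=e_1$, so $3u=c+1-\lambda\ge c+\alpha+\gamma$. If $u=2\alpha+\gamma-2c$, this forces equality in (v). If $u=\alpha+\gamma-\frac32c$, it gives $u\ge5c/4$ and forces equality in (ii). So Case 1 applies.

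*Case 4: (4b) and (4c) are both tight.* Then $c=2\alpha$, $u=e_1=\gamma-2\alpha$ and $B=15\alpha-4\gamma$. Inequality (4a) gives $2\gamma\ge7\alpha$, so $c\le2u$. If $4\gamma\ge15\alpha$, Lemma 4 applies.

In particular, Lemma 4 applies to the distribution with $\lambda=\alpha=\frac4{23}$ and $\gamma=\frac{15}{23}$ at the pair $(\frac{16}{23},\frac{10}{23})$, where (i)–(vi) hold by substitution. Per 23 slots, this pair has $(\alpha,\gamma;e_1,J_1)=(4,15;7,8)$.

If $14\alpha\le4\gamma<15\alpha$, time-share this pair with scheme 2, and fill the non-exposed slots with schemes 4–6. All of these satisfy $J_1=2\alpha$ and $e_1=\gamma-2\alpha$, so the result is the required vertex. ∎
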